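# ON WARM STARTS FOR INTERIOR METHODS WHEN THE ACTIVE SET CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract** Forsgren showed that the first primal-dual Newton step after a warm start is close to an SQP step for the old active set. We extend this result to all iterations of the method with a fixed barrier parameter $\mu$ and a common fraction-to-the-boundary steplength with parameter $\tau\in[1/2,1)$. Let $\beta=-\log(1+\tau)/\log(1-\tau)$. We assume that $\mu^\beta$ is small, that the initial point is within $O(\mu^\beta)$ of the old solution, that the parametric active-set path from that solution has no ties, and that the nonlinearity is weak on the scale of this path. If the working sets on the path satisfy the usual rank and curvature conditions, then every Newton step is within $O(\mu^\beta)$ of an SQP step or of a convex combination of two such steps. The exponent $\beta$ is best possible. Moreover, each change of the active set costs $\log\mu/\log(1-\tau)+O(1)$ iterations. For fixed data, a suitable $\tau$ therefore gives accuracy $\mu$ in at most $\log_2\log_2(1/\mu)+O(1)$ iterations. For linear programs with generic costs and right-hand sides, a suitable $\tau$ gives $O(\sqrt{\log(1/\mu)})$ iterations.

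**keywords:** nonlinear programming, linear programming, interior method, warm start, parametric active-set method.

## 1. Introduction

We consider the nonlinear program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ c(x)\ge0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. A primal-dual interior method with barrier parameter $\mu$ is applied to (1), starting near the solution of a previously solved problem, which we call the *old* problem.

Forsgren [5, Theorem 2] analyzed the first Newton step from a point on the old barrier trajectory with small parameter $\tilde\mu$. Under rank, curvature and strict complementarity conditions, he showed that this step differs by $O(\tilde\mu)$ from the solution of an equality-constrained quadratic program. For $\mu=O(\tilde\mu)$, it is essentially the step of sequential quadratic programming (SQP) for the old active set. As he points out, the analysis leaves out the positivity of slacks and multipliers. Hence it does not describe what happens when the old active set is wrong.

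We include the positivity requirement and describe the whole sequence of iterates. They follow the path along which a parametric active-set method would solve the inequality-constrained SQP subproblem, and they stall at each breakpoint. Theorem 8 gives the length of each stall up to an additive constant. It also gives the approximation by SQP steps at every iteration, with a sharp exponent. To control the later iterations we need more than [5] does: the path must be regular in the sense of Section 2.3, and the nonlinearity must be weak. The difference between the two problems need not tend to zero with $\mu$ or $\tilde\mu$. Corollary 10 and Lemma 11 give two settings in which these requirements hold for almost all data.

For bounds on the perturbations that a full Newton step can absorb in linear programming, and for resulting complexity estimates, see Yildirim and Todd [15], Yildirim and Wright [16], and Gondzio and Grothey [7]. For techniques that counteract blocking, see Gondzio and Grothey [8]. For recent work on conic problems, see Chen, Goulart and Jones [2] and Harish [9]. The idea that interior methods imitate pivoting methods near the boundary goes back to Megiddo and Shub [10], who studied primal methods for linear programming; see also Mizuno, Todd and Ye [11] on limits of infeasible centers. The parametric path is classical, see Dantzig [3], Best [1], and Ferreau, Bock and Diehl [4]. It is also common to let $\tau\to1$ as $\mu\to0$, see, e.g., Wächter and Biegler [14]. To our knowledge, the exponent $\beta$, the asymptotically exact cost of an active-set change, and the resulting sublogarithmic iteration bounds are new.

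## 2. Background

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm induced by it.

### 2.1 The interior method

Let $g=\nabla f$, let $A=c'$, and let $H(x,y)$ be the Hessian of $f(x)-y^Tc(x)$ with respect to $x$. With $z=(x,s,y)$, put

$$F(z)=\begin{pmatrix}g(x)-A(x)^Ty\\ c(x)-s\end{pmatrix}.$$

The first-order optimality conditions are $F(z)=0$, $s\ge0$, $y\ge0$ and $s_iy_i=0$ for all $i$. On the barrier trajectory, the last condition is replaced by $s_iy_i=\mu$.

Fix $\mu\in(0,1)$ and $\tau\in[1/2,1)$, and write $\varepsilon=1-\tau$. At a point with $s>0$ and $y>0$, the method solves

$$F'(z)\Delta z=-F(z),\qquad y_i\Delta s_i+s_i\Delta y_i=\mu-s_iy_i,\quad i=1,\dots,m. \tag{2}$$

It moves to $z^+=z+\delta z$, where $\delta z=\alpha\Delta z$ and $\alpha$ is the largest number in $(0,1]$ such that

$$s^+\ge\varepsilon s,\qquad y^+\ge\varepsilon y. \tag{3}$$

No other safeguard is used. A variable *blocks* if it attains equality in (3). The iterates are denoted by $z_0,z_1,\dots$. We define

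$$N=\frac{\log\mu}{\log\varepsilon},\qquad \beta=\frac{\log(1+\tau)}{\log(1/\varepsilon)}\in(0,1), \tag{4}$$

so that $\mu=\varepsilon^N$ and $\mu^\beta=(1+\tau)^{-N}$.

**LEMMA 1** *Let $(u,v)$ be the pair $(s_i,y_i)$ in either order. Then*

$$uv^+=(1-\alpha)uv+\alpha\mu-v\,\delta u, \tag{5}$$

$$u^+v^+\le\max\{uv,\ 2\mu u^+/u\}. \tag{6}$$

*If $u$ or $v$ blocks, then*

$$\alpha+|\delta u|/u\ge\tau. \tag{7}$$

*Proof* Equation (5) is a rearrangement of (2). With $t=\delta u/u$, it gives

$$u^+v^+=(1+t)(1-\alpha-t)uv+\alpha\mu u^+/u.$$

Since $(1+t)(1-\alpha-t)\le(1-\alpha/2)^2\le1-\alpha/2$, we obtain (6). If $u$ blocks, (7) is immediate. If $v$ blocks, insert $v^+=\varepsilon v$ in (5). ■

### 2.2 SQP steps

Let $W\subseteq\{1,\dots,m\}$ be a *working set*. The *nonbasic* variable $v_i$ of pair $i$ is $s_i$ if $i\in W$ and $y_i$ otherwise. The other member $u_i$ of the pair is *basic*. Let $P_W$ be the matrix that extracts the nonbasic components, and put

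$$M_W(z)=\begin{pmatrix}F'(z)\\P_W\end{pmatrix},\qquad p_W(z)=-M_W(z)^{-1}\begin{pmatrix}F(z)\\P_Wz\end{pmatrix}.$$

We call $W$ *regular* at $z$ if $A_W(x)$ has full row rank and $H(x,y)$ is positive definite on its nullspace. These are conditions (i) and (ii) of [5, Theorem 2]. In this case $M_W(z)$ is nonsingular, and $p_W(z)$ is the primal-dual *SQP step* for $W$. Its $x$-part minimizes $\frac12p^THp+g^Tp$ subject to $A_Wp=-c_W$, and its $y$-part leads to the multipliers of that problem.

### 2.3 The parametric path

Let $z^0$ be a primal-dual solution of the old problem. Put $J=F'(z^0)$ and $r=F(z^0)$, where $F$ refers to (1). For $w=(z,\theta)$, consider the system

$$R(w):=J(z-z^0)+(1-\theta)r=0,\qquad s\ge0,\quad y\ge0,\quad s^Ty=0. \tag{8}$$

It is solved by $z^0$ for $\theta=1$. For $\theta=0$, it is the optimality system of the inequality-constrained SQP subproblem at $z^0$.

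A *regular path* consists of solutions $w^l=(z^l,\theta^l)$ of (8), $l=0,\dots,K+1$, with $1=\theta^0\ge\dots\ge\theta^{K+1}=0$, and of working sets $W_0,\dots,W_K$, that satisfy the conditions below. We call the segment $[w^l,w^{l+1}]$ *edge $l$*.

* **(P1)** The nonbasic variables of $W_l$ vanish on edge $l$. The sets $W_{l-1}$ and $W_l$ differ in exactly one index $j_l$, and $j_{l+1}\ne j_l$.
* **(P2)** At $w^l$ we have $s_i+y_i>0$, unless $1\le l\le K$ and $i=j_l$.
* **(P3)** If $\theta^l>\theta^{l+1}$, then $W_l$ is regular at $z^0$. Such an edge is called *ordinary*.
* **(P4)** If $\theta^l=\theta^{l+1}$, then $0<l<K$, both neighboring edges are ordinary, and (1) is a convex quadratic or linear program. Such an edge is called an *exchange edge*.

Thus $K$ is the number of active-set changes, and (P2) excludes ties. Exchange edges are needed only in Section 4, but we allow them in the lemmas so as not to repeat arguments.

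Let $\kappa\ge2$ be an upper bound on $K$, on $\|J\|$, on all $\|z^l-z^0\|$, and on the reciprocals of the positive numbers in (P2). For ordinary edges, let it also bound $\|M_{W_l}(z^0)^{-1}\|$ and $1/(\theta^l-\theta^{l+1})$. The letter $C$ denotes a power of $\kappa$ with an absolute exponent, which may change between occurrences. In the lemmas and their proofs, $O(t)$ denotes a quantity of norm at most $Ct$.

The *entering quantity* of edge $l$ is the basic variable of pair $j_l$, or $1-\theta$ if $l=0$. It rises from zero to at least $1/\kappa$ along the edge. The *leaving quantity* is the basic variable of pair $j_{l+1}$, or $\theta$ if $l=K$. It falls from at least $1/\kappa$ to zero. All other basic variables are at least $1/\kappa$ on the edge.

Let $h^l=w^{l+1}-w^l$, and let $B=(J\ \ {-r})$ be the linear part of $R$. For a vector $\xi$ in $w$-space, subscripts indicate components, as in $\xi=(\xi_z,\xi_\theta)$.

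**LEMMA 2** *Let $\xi_*$ be the component of $\xi$ corresponding to either the entering or the leaving quantity of edge $l$. Then*

$$\|\xi\|\le C\big(\|B\xi\|+\|P_{W_l}\xi_z\|+|\xi_*|\big). \tag{9}$$

*If $s\ge0$, $y\ge0$ and $0\le\theta\le1$, then the distance from $w$ to edge $l$ is $O(\|R(w)\|+\|P_{W_l}z\|)$.*

*Proof* For an ordinary edge, choose $t$ so that $\xi-th^l$ has zero $\theta$-component. Since $Bh^l=0$ and $P_{W_l}h^l_z=0$, we have $\|\xi-th^l\|\le\kappa(\|B\xi\|+\|P_{W_l}\xi_z\|)$. Also $|t|\le\kappa(|\xi_*|+\|\xi-th^l\|)$, and (9) follows. For an exchange edge, the $m+1$ components on the right of (9) are the same as for one of its ordinary neighbors.

For the second claim, let $\bar w=w^l+th^l$ have the same entering quantity as $w$. Then $t\ge0$, and (9) bounds $\|w-\bar w\|$. Since the leaving quantity is nonnegative at $w$, we have $t\le1+\kappa\|w-\bar w\|$. ■

## 3. Warm-started iterations for nonlinear programming

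Let $\eta=\mu^\beta$ if all edges are ordinary, and let $\eta=\mu^\beta/\varepsilon$ otherwise. Note that $\eta\ge\mu$ and $\eta\ge2^{-N}$. We make the following assumptions, where $q_2$ is an absolute constant.

* **(A1)** There is a regular path, and $F'$ has Lipschitz constant $\omega\le\kappa^{-q_2}$ on the ball $\|z-z^0\|\le\kappa+1$.
* **(A2)** $\eta\le\kappa^{-q_2}$.
* **(A3)** The initial point has $s>0$, $y>0$, $\|z_0-z^0\|\le\kappa^3\eta$ and $s_iy_i\le\kappa^3\eta$ for all $i$.

The initial point need not be centered. For quadratic programs, and hence whenever there is an exchange edge, we take $\omega=0$.

The constants are chosen in the following order. Only finitely many constants $C$ occur below. First we fix $\rho=\kappa^{-q_0}$, with $q_0$ so large that $C\rho\le1$ for all of them. Numerical factors are absorbed since $\kappa\ge2$. Next, $D$ denotes a power of $\kappa$ whose exponent may depend on $q_0$. Finally, $q_2$ is so large that $D\eta\le1$ and $D\omega\le1$ for all the finitely many $D$ that occur. In particular, $\mu$, $\eta$ and $\omega$ are at most $\rho^4$. No exponent depends on $\mu$, $\tau$ or the problem.

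We attach a value of $\theta$ to each iterate by $\theta_0=1$ and $\theta^+=(1-\alpha)\theta$, so that $\delta w=\alpha(\Delta z,-\theta)$. In the ball of (A1),

$$F'(z)=J+O(\omega),\qquad F(z)=\theta r+R(w)+O(\omega). \tag{10}$$

Together with (2), this gives

$$R(w^+)=(1-\alpha)R(w)+O\big(\omega(\|\delta z\|+\alpha)\big). \tag{11}$$

We call a step *safe* if

$$\|\delta w\|\le C,\qquad \|R(w^+)\|\le\max\{\|R(w)\|,C\omega\},\qquad s_i^+y_i^+\le\max\{s_iy_i,D\eta\}\ \text{ for all }i.$$

By (11), the second condition holds if $\|\delta z\|\le C\alpha$ or $\omega=0$. Given the first condition, (6) shows that the third holds for every pair that has a member larger than $\rho$ or a member that does not increase.

Now consider an iterate with $\|R(w)\|\le\rho^4$ and $s_iy_i\le\rho^4$ for all $i$. Safe steps preserve these inequalities. Let $u_i$ and $v_i$ refer to $W_{l-1}$.

* For $1\le l\le K$, the iterate is in *phase $l$* if $u_i>\rho$ for $i\ne j_l$ and $v_{j_l}\le\rho$. It is *stalled* if also $u_{j_l}\le\rho$.
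* For $l=K+1$, it is in *phase $K+1$* if $u_i>\rho$ for all $i$.

In a phase $l\le K$ we write $j=j_l$ and $(u,v)=(u_j,v_j)$. Note that $u_i>\rho$ implies $v_i\le\rho^3$. By Lemma 2, an iterate in phase $l$ is within $O(\rho)$ of edge $l-1$. Hence it lies in the ball of (A1), and $\theta\ge1/(2\kappa)$ if $l\le K$. By (9), a stalled iterate is within $O(\rho)$ of $w^l$, so that $u_i\ge1/(2\kappa)$ for $i\ne j$.

The next lemma reduces the Newton equations to two dimensions. Let $\bar u$ be the value of $u$ at $w^{l-1}$ and $\bar v$ the value of $v$ at $w^{l+1}$. Both lie in $[1/\kappa,2\kappa]$.

**LEMMA 3** *At an iterate in phase $l\le K$, the system (2) is nonsingular. There are vectors $\xi^-=h^{l-1}/\bar u+O(\rho^2)$ and $\xi^+=h^l/\bar v+O(\rho^2)$, numbers $a_-,a_+\in[0,C]$, and $\lambda>0$ such that*

$$\delta w=-\delta u\,\xi^-+\delta v\,\xi^+,\qquad \alpha=-a_-\delta u+a_+\delta v=\lambda(a_-u+a_+v), \tag{12}$$

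$$\delta u=-\lambda\big(u(1+a_+v)-a_+\mu\big),\qquad \delta v=\lambda\big(v(1-a_-u)+a_-\mu\big). \tag{13}$$

*Moreover, $a_-\ge1/C$ if edge $l-1$ is ordinary, $a_+\ge1/C$ if edge $l$ is ordinary, and $a_+\ge v_{j_{l+1}}/C$ if edge $l$ is an exchange edge.*

*Proof* Put $\alpha(\xi)=-\xi_\theta/\theta$, and let $\mathcal S$ be the space of all $\xi$ with

$$F'(z)\xi_z=-\alpha(\xi)F(z),\qquad v_i\xi_{u_i}+u_i\xi_{v_i}=\alpha(\xi)(\mu-u_iv_i),\quad i\ne j.$$

Counting equations gives $\dim\mathcal S\ge2$. For $\xi\in\mathcal S$, we have $\xi_{v_i}=O(\rho^2\|\xi\|)$ for $i\ne j$, and (10) gives $B\xi=O(\rho^4\|\xi\|)$. The vector

$$\xi+\xi_uh^{l-1}/\bar u-\xi_vh^l/\bar v$$

has zero $u$- and $v$-components, so it is $O(\rho^2\|\xi\|)$ by (9). Hence $\|\xi\|\le C(|\xi_u|+|\xi_v|)$, and $(\xi_u,\xi_v)$ are coordinates on $\mathcal S$. Let $\xi^-$ and $\xi^+$ have the coordinates $(-1,0)$ and $(0,1)$. They have the stated form. With $a_\pm=\alpha(\xi^\pm)$, we get

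$$a_-=\frac{\theta^{l-1}-\theta^l}{\theta\bar u}+O(\rho^2),\qquad a_+=\frac{\theta^l-\theta^{l+1}}{\theta\bar v}+O(\rho^2).$$

This proves the upper bounds, and the lower bounds for ordinary edges.

Suppose that one of the two edges is an exchange edge. The vector $\xi=a_-\xi^+-a_+\xi^-$ has $\alpha(\xi)=0$. Thus $F'(z)\xi_z=0$, which gives $\xi_s^T\xi_y=\xi_x^TH\xi_x\ge0$. Equivalently,

$$a_-a_+\ge\sum_{i\ne j}(v_i/u_i)\,\xi_{u_i}^2\ge0.$$

The other edge is ordinary, so both $a_-$ and $a_+$ are nonnegative. If edge $l$ is the exchange edge, then $a_+=O(\rho^2)$, and for $i=j_{l+1}$ we have $\xi_{u_i}\le-1/C$ and $u_i\le C$. This gives $a_+\ge v_i/C$.

Finally, $\Delta z$ solves (2) if and only if $(\Delta z,-\theta)$ is an element of $\mathcal S$ whose coordinates satisfy

$$-a_-\Delta u+a_+\Delta v=1,\qquad v\Delta u+u\Delta v=\mu-uv. \tag{14}$$

The determinant of (14) is $-(a_-u+a_+v)<0$. Solving (14) and multiplying by $\alpha$ gives (12) and (13). ■

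Between breakpoints, the iterates move along an edge.

**LEMMA 4** *From an iterate in phase $l\le K$ that is not stalled, the step is safe, decreases $u$, and leads to an iterate in phase $l$. If edge $l-1$ is ordinary, then $\alpha\ge\rho/C$. A stalled iterate is reached after at most $D$ steps.*

*Proof* Here $u>\rho$ and $v\le\rho^3$. By (13), $\delta u\le-\lambda u/2$ and $\delta v=O(\rho^2|\delta u|)$. Hence

$$\delta w=t\big(h^{l-1}+O(\rho^2)\big),\qquad 0<t=-\delta u/\bar u\le C.$$

Either $\alpha=1$ or (7) holds for some basic variable. Since $\alpha\le C\|\delta w\|$ and all basic variables exceed $\rho$, we get $t\ge\rho/C$. On an ordinary edge, $\alpha=-\delta\theta/\theta\ge t/C$, and otherwise $\omega=0$. Thus the step is safe.

The new nonbasic variables are $O(\rho^2)$, so $w^+$ is within $O(\rho^2)$ of edge $l-1$. The entering quantity has increased. Hence all basic variables except possibly $u$ still exceed $\rho$. Finally, $u\le C$, and $u$ decreases by at least $\rho/C$ in each step. ■

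During a stall, $u$ is multiplied by $1-\tau$ in each step, while $v$ grows by a factor of about $1+\tau$. This is the source of both $N$ and $\beta$.

**LEMMA 5** *Let $w^{(0)}$ be a stalled iterate in phase $l$, followed by $w^{(1)},w^{(2)},\dots$. Assume that $u^{(0)}\ge\varepsilon\rho$. If edge $l-1$ is an exchange edge, assume also that $v^{(0)}\ge\varepsilon\rho\mu/C$. Then there is a $T\ge0$ such that $w^{(0)},\dots,w^{(T)}$ are stalled, the steps from them are safe and have $\delta v>0$, and $w^{(T+1)}$ is in phase $l+1$. Further:*

*(a) $u^{(t)}=\varepsilon^tu^{(0)}$ for $t\le T$, and the last step has $|\delta u|\le\rho$.*

*(b) If $t\le T$ and $u^{(t)}\le\mu/\rho$, then $t\ge N-\log_2D$ and $\mu/v^{(t)}\le D\eta$.*

*(c) If $u^{(T)}>\mu/\rho$, then $\rho\le8(1+\tau)^{T+1}(v^{(0)}+\mu/\rho)$.*

*(d) If $T\ge1$, then $\varepsilon^{T-1}\ge a_+\mu/2$, with $a_+$ evaluated at $w^{(T-1)}$.*

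*Proof* Consider a step from any stalled iterate. By (13), $\delta v>0$. Call the step *short* if $u$ blocks. Otherwise $\alpha=1$ or a pair $i\ne j$ blocks. Since $u_i\ge1/(2\kappa)$, (7) and (12) then give

$$|\delta u|+\delta v\ge1/C\qquad\text{if the step is not short.} \tag{15}$$

The leaving quantity of edge $l$ is at most $C$, stays nonnegative, and has a component at most $-1/C$ in $\xi^+$. Hence $|\delta u|\le\rho$ implies $\delta v\le C$ and $\|\delta w\|\le C$. It follows that every step with $\delta u\le0$ is safe, since (12) gives $\|\delta w\|\le C\alpha$ when both edges are ordinary. If a short step gives $v^+\le\rho$, then $\delta w=O(\rho)$ and the new iterate is again stalled.

For a short step, (13) gives $\lambda\ge\tau/(1+a_+v)$, so that

$$v^+\ge(1+\tau)\big(1-C(u+v)\big)v+a_-\mu/4\ge\tfrac54v. \tag{16}$$

Hence there is a first $T$ for which the step from $w^{(T)}$ either is not short or gives $v^+>\rho$. The formula in (a) follows. By geometric summation, $\sum_{t\le T}(u^{(t)}+v^{(t)})\le7\rho$. Thus (16) gives

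$$v^{(t)}\ge\tfrac12(1+\tau)^{t-1}\max\{v^{(0)},a_-\mu/4\},\qquad1\le t\le T,$$

with $a_-$ evaluated at $w^{(0)}$. The maximum is at least $\mu/C$ if edge $l-1$ is ordinary, and at least $\varepsilon\rho\mu/C$ otherwise. In both cases, the definition of $\eta$ gives

$$\mu/v^{(t)}\le D\eta(1+\tau)^{N-t},\qquad1\le t\le T. \tag{17}$$

If $u^{(t)}\le\mu/\rho$, then $\varepsilon^{t+1-N}\le\rho^{-2}$, so $t\ge N-\log_2D$. Since $N\ge\log_2(1/\eta)$, we have $t\ge1$, and (17) proves (b).

Consider the step from $w^{(T)}$. If $\delta u>0$, then $u<a_+\mu\le\mu/\rho$, and (12), (13) and (b) give

$$\delta u\le\lambda a_+\mu\le\mu/v\le D\eta\le\rho.$$

Thus $|\delta u|\le\rho$ in all cases, which completes (a). By (15) and the definition of $T$, we have $v^+>\rho$.

This step is safe also when $\delta u>0$. Indeed, then $\delta v\ge1/C$, so (12) gives $\|\delta w\|\le C\alpha$ when both edges are ordinary. For pair $j$, we use (6) with $u$ and $v$ interchanged, and note that $2\mu v^+/v\le D\eta$.

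After the step, $u^+\le2\rho$ and $v_i^+=O(\rho^2)$ for $i\ne j$. By Lemma 2, $w^{(T+1)}$ is within $O(\rho)$ of edge $l$. Its entering quantity $v^+$ exceeds $\rho$, so it is in phase $l+1$.

For (c), note that $a_+\mu/u^{(t)}\le\varepsilon^{T-t}/2$ for all $t\le T$. By (3) and (13), $\lambda(u-a_+\mu)\le\tau u$, so $\lambda\le\tau(1+\varepsilon^{T-t})$. Also, (13) gives $v^++\mu/\rho\le(1+\lambda)(v+\mu/\rho)$. Multiply these inequalities over $t$, and use $\prod_{i\ge0}(1+2^{-i})\le8$ and $v^{(T+1)}>\rho$.

For (d), the step from $w^{(T-1)}$ has $\delta u<0$. Hence (13) gives $2u^{(T-1)}\ge a_+\mu$. ■

The last phase is covered by a local analysis of Newton's method.

**LEMMA 6** *There is a point $\hat z=z^{K+1}+O(\omega+\mu)$ on the barrier trajectory of (1) with parameter $\mu$. From an iterate in phase $K+1$, all further steps are well defined and safe, and the iterates remain in this phase and converge to $\hat z$. They are within $\mu$ of $\hat z$ after at most $N+\log_2\log_2(1/\varepsilon)+D$ steps.*

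*Proof* Let $M=M_{W_K}(z^0)$, and let $G(z)$ consist of $F(z)$ and the numbers $v_i-\mu/u_i$. On the ball of radius $1/(2\kappa)$ about $z^{K+1}$, we have $G'=M+O(\omega+\mu)$. Also $G(z^{K+1})=O(\omega+\mu)$. Hence $z\mapsto z-M^{-1}G(z)$ is a contraction of this ball, and its fixed point is the required $\hat z$.

At an iterate in phase $K+1$, divide the $i$th complementarity equation of (2) by $u_i$. The matrix becomes $M+O(\rho^2)$, whose inverse has norm at most $2\kappa$. With $e=z-\hat z$ and $e'=e+\Delta z$, we have

$$F'(z)e'=O(\omega\|e\|^2),\qquad v_ie'_{u_i}+u_ie'_{v_i}=e_{u_i}e_{v_i}.$$

Since $\|e\|\le C$ and $e_{v_i}=O(\rho^3)$, it follows that $\|e'\|\le C\rho^2\|e\|$ and $\|e'\|\le D\|e\|^2$. In particular $\|\Delta z\|\le2\|e\|$, and the step is safe. The basic variables exceed $\rho$ at both $z$ and $\hat z+e'$, and hence at $z^+$.

By (7), $\alpha\ge\tau/(1+2\|e\|/\rho)$. As $e^+=(1-\alpha)e+\alpha e'$, we obtain

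$$\|e^+\|\le(1-1/D)\|e\|,\qquad\|e^+\|\le(\varepsilon+D\|e\|)\|e\|.$$

Put $\chi=D\|e\|$, with $D$ from the second inequality. The first inequality gives $\chi\le1/4$ after at most $D$ steps, for a larger $D$. From then on, $\chi^+\le(\varepsilon+\chi)\chi\le\frac34\chi$. While $\chi\ge\varepsilon$, we have $2\chi^+\le(2\chi)^2$. So $\chi\le\varepsilon$ after $\lceil\log_2\log_2(1/\varepsilon)\rceil$ more steps. After another $k$ steps,

$$\chi\le\varepsilon^{k+1}\prod_{i\ge0}\big(1+(3/4)^i\big)\le2^6\varepsilon^{k+1},$$

which is at most $\mu$ for $k\ge N+5$. ■

It remains to compare the Newton steps with SQP steps. If edge $l$ is ordinary, then (10) gives $\|M_{W_l}(z)^{-1}\|\le2\kappa$ throughout the ball of (A1). By continuity, $W_l$ is regular throughout this ball.

**LEMMA 7** *Assume that all edges are ordinary. Consider an iterate in phase $l$, and let $\pi=\max_is_iy_i$. If the iterate is not stalled, then*

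$$\|\Delta z-p_{W_{l-1}}(z)\|\le D(\mu+\pi). \tag{18}$$

*If it is one of the stalled iterates in Lemma 5, then $\Delta z$ is within $D(\eta+\pi)$ of the segment between $p_{W_{l-1}}(z)$ and $p_{W_l}(z)$.*

*Proof* Suppose that $\|p\|\le C$ and $F'(z)p=-F(z)$. For a working set $W$ on the path, we have

$$\|p-p_W(z)\|\le2\kappa\|P_W(z+p)\|. \tag{19}$$

If $p$ satisfies the $i$th complementarity equation of (2) and $u_i>\rho$, then

$$|v_i+p_{v_i}|=|\mu-v_ip_{u_i}|/u_i\le D(\mu+\pi). \tag{20}$$

By (8), $\|r\|=\|J(z^{K+1}-z^0)\|\le\kappa^2$, so $\|F(z)\|\le C$. If the iterate is not stalled, the row scaling in the proof of Lemma 6 gives $\|\Delta z\|\le C$. Now (18) follows from (19) and (20).

If the iterate is stalled, $\Delta z$ lies on the line $\{\xi_z:\xi\in\mathcal S,\ \alpha(\xi)=1\}$. On this line, $-a_-p_u+a_+p_v=1$, so $p_v$ increases with $p_u$. Let $p^-$ be the point of the line with $p_v=-v$, and $p^+$ the point with $p_u=-u$. Both have norm at most $C$. By (19) and (20), they are within $D(\mu+\pi)$ of $p_{W_{l-1}}(z)$ and $p_{W_l}(z)$, respectively.

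Since $\Delta v>0$, the step $\Delta z$ lies between $p^-$ and $p^+$ if $\Delta u\le-u$. Otherwise, (14) gives

$$\Delta v>(1-a_-u)/a_+\ge1/C,\qquad0<v(u+\Delta u)=\mu-u\Delta v.$$

Then $u\le C\mu\le\mu/\rho$, and Lemma 5(b) gives

$$\|\Delta z-p^+\|\le C(u+\Delta u)\le C\mu/v\le D\eta.\qquad■$$

We can now state the main result.

**THEOREM 8** *There are absolute constants $q_0$, $q_1$ and $q_2$ for which the following holds with $\rho=\kappa^{-q_0}$ and $D=\kappa^{q_1}$. Let $\tau\in[1/2,1)$, assume (A1)–(A3), and assume that all edges are ordinary. Then the method (2)–(3) is well defined and passes through phases $1,\dots,K+1$ in order. Let $z_{k^*}$ be the first iterate of the last phase.*

*(a) At every iterate in phase $l$ that is not stalled,*

$$\|\Delta z_k-p_{W_{l-1}}(z_k)\|\le D\mu^\beta.$$

*At every stalled iterate in phase $l$, the step $\Delta z_k$ is within $D\mu^\beta$ of a convex combination of $p_{W_{l-1}}(z_k)$ and $p_{W_l}(z_k)$.*

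*(b) All products $s_iy_i$ stay below $D\eta$. An iterate in phase $l$ that is not stalled is within $D(\eta+\omega)$ of edge $l-1$.*

*(c) The number of iterates in each of the $K$ stalls differs from $N$ by at most $\log_2D$, and*

$$\left|\,k^*-K\,\frac{\log\mu}{\log(1-\tau)}\,\right|\le D.$$

*(d) For $k<k^*$ we have $\|F(z_k)\|\ge1/D$. The iterates converge to the point $\hat z$ on the barrier trajectory, and $\|z_k-\hat z\|\le\mu$ for $k\ge k^*+N+\log_2\log_2(1/\varepsilon)+D$.*

*Proof* By (A3), the initial point is in phase 1, is not stalled, and has $\|R(w_0)\|\le\kappa^4\eta$. We apply Lemmas 4 and 5 alternately, and then Lemma 6. The first stalled iterate of phase $l$ is preceded either by an iterate of phase $l$ that is not stalled or by an iterate of phase $l-1$. In both cases $u>\rho$ at the preceding iterate, since $j_l\ne j_{l-1}$. Thus $u^{(0)}\ge\varepsilon\rho$, as Lemma 5 requires.

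All steps are safe, so $s_iy_i\le D\eta$ and $\|R(w)\|\le D(\eta+\omega)$ throughout. Lemma 2 now gives (b), and Lemma 7 gives (a).

At the iterate preceding a stall, $u>\rho$ and hence $v\le D\eta$. By (5), $v^{(0)}\le D\eta$. One of Lemma 5(b) and 5(c) applies at $t=T$, and either one gives

$$T\ge\frac{\log(1/\eta)}{\log(1+\tau)}-\log_2D. \tag{21}$$

The quotient in (21) equals $N$. Since $a_+\ge1/C$, Lemma 5(d) gives $T\le N+\log_2D$. Together with Lemma 4 and $K\le\kappa$, this proves (c).

If $K\ge1$, then $1/\kappa\le\|z^1-z^0\|\le\kappa\|r\|$. For $k<k^*$ we have $\theta_k\ge1/(2\kappa)$, so (10) gives $\|F(z_k)\|\ge1/C$. The rest of (d) is Lemma 6. ■

If $z_0$ lies on the old trajectory with parameter $\tilde\mu$, then (18) gives an error of order $\mu+\tilde\mu$ at $k=0$. For $\mu=O(\tilde\mu)$, this is the estimate of [5]. Section 3.1 shows that it does not persist at later iterations.

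Since the constants do not depend on $\tau$, we may let $\tau$ vary with $\mu$. In the corollaries, $O(\cdot)$ has its usual asymptotic meaning, with constants that depend on the data.

**COROLLARY 9** *Fix a problem and a point $z^0$ that satisfy (A1) with all edges ordinary. Let $\mu\to0$, with $z_0=z^0+O(\mu)$ and positive initial slacks and multipliers. Let $k(\mu)$ be the number of iterations needed to come within $\mu$ of $\hat z$.*

*(a) If $\tau\in[1/2,1)$ is fixed, then $KN-O(1)\le k(\mu)\le(K+1)N+O(1)$.*

*(b) If $\tau=1-\mu^{1/N}$, where $N$ is fixed and $(2/3)^N\le\kappa^{-q_2}$, then $k^*=O(1)$ and*

$$k(\mu)\le\log_2\log_2(1/\mu)+O(1).$$

*Proof* In both cases, $\tau\ge1/2$, (A2) and (A3) hold for small $\mu$. Apply Theorem 8(c) and (d). ■

Assumption (A1) is stated for a problem scaled so that the path has moderate size. The scaling $f(x)\to f(\sigma x)/\sigma^2$, $c(x)\to c(\sigma x)/\sigma$ replaces $F(z)$ by $F(\sigma z)/\sigma$. It multiplies the Lipschitz constant of $F'$ by $\sigma$, and it maps the iterates $z_k$ for $\mu$ to the iterates $z_k/\sigma$ for $\mu/\sigma^2$. This leads to the following result under the strong regularity conditions of Robinson [12].

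**COROLLARY 10** *Let $z^\circ$ satisfy the optimality conditions of a problem (1) with functions $f^\circ$ and $c^\circ$, not necessarily with strict complementarity. Assume that the active constraint gradients are linearly independent, and that the Hessian of the Lagrangian is positive definite on the nullspace of the gradients with $y_i^\circ>0$. Let the old and new problems have the functions*

$$(f^\circ+\sigma\tilde d^Tx,\ c^\circ-\sigma\tilde b)\qquad\text{and}\qquad(f^\circ+\sigma d^Tx,\ c^\circ-\sigma b).$$

*For almost every $(\tilde d,\tilde b,d,b)$, there are $K$, $\kappa$ and $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$, the problem scaled by $\sigma$ satisfies (A1) with all edges ordinary. If $\eta$, computed from $\mu/\sigma^2$, satisfies (A2), then Theorem 8 applies to the scaled iterates started on the old trajectory near $z^\circ$ with any parameter $\tilde\mu\le\sigma^2\eta$.*

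*Proof* Consider the system $(F^\circ)'(z^\circ)\zeta=(-d,b)$. Require $\zeta_{s_i}=0$ if $y_i^\circ>0$, $\zeta_{y_i}=0$ if $s_i^\circ>0$, and let the remaining pairs be nonnegative and complementary. This is the optimality system of a quadratic program with independent constraints and an objective that is strictly convex on the feasible set. Its solution is therefore unique, continuous and piecewise linear in $(d,b)$, and each piece belongs to a regular working set.

The data for which one of the remaining pairs vanishes lie in finitely many hyperplanes. Those for which two vanish lie in finitely many subspaces of codimension two. Almost every segment from $(\tilde d,\tilde b)$ to $(d,b)$ avoids these subspaces and has its endpoints outside the hyperplanes. Along such a segment, one basic variable at a time reaches zero, with nonzero slope, and the working set changes by its index. This gives a polygonal path with $K$ breakpoints, starting at some $\tilde\zeta$ with working set $W_0$.

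By the implicit function theorem applied with $W_0$, the old problem has a solution $z^0=z^\circ+\sigma\tilde\zeta+O(\sigma^2)$. In the variables $\zeta=(z-z^\circ)/\sigma$, the coefficients of the equation in (8) converge to those of the parametric system just described. Each vertex is determined by this equation and $m+1$ vanishing quantities. The limiting system is nonsingular, as in the proof of Lemma 2. Hence the vertices converge, and all strict inequalities persist for small $\sigma$.

Variables that are positive at $z^\circ$ have size of order $1/\sigma$ after scaling. This is harmless, since $\kappa$ bounds the vertices from above only through their differences. Thus $\kappa$ can be chosen independent of $\sigma$, while $\omega=O(\sigma)$.

Finally, apply the contraction argument of Lemma 6 to the scaled old problem. It gives a trajectory point within $2\kappa^2\tilde\mu/\sigma^2$ of the scaled old solution, so (A3) holds. ■

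### 3.1 Example quadratic programming problem

We show that $\beta$ cannot be increased in Theorem 8(a), for any fixed $\tau\in[1/2,1)$. Let $n=m=1$ and $c(x)=x$. Let the old objective be $\frac12x^2-x$ and the new one $\frac12x^2+x$. The path has $K=1$ and two ordinary edges, and $\omega=0$.

We take $\mu=\tilde\mu=\varepsilon^{k-1/2}$ for a large integer $k$, and start on the old trajectory. With subscripts now denoting iterations, $x_0=s_0\in(1,1+\mu)$ and $y_0\le\mu$. All iterates have $x=s$, and (2) gives

$$s+\Delta s=\frac{\mu-s(1-y)}{s+y},\qquad\Delta y=\frac{\mu+y-y^2}{s+y}.$$

If $s\ge\sqrt2\,\mu$ and $y\le1/4$, then $s$ blocks, and

$$y^++\mu=y+\mu+\frac{\tau s(\mu+y-y^2)}{s+s^2-\mu}\le\frac{1+\tau}{1-\mu/s}\,(y+\mu).$$

Let $\gamma=2\prod_{i\ge0}(1-2^{-i-1/2})^{-1}$. Note that $\mu(1+\tau)^k\le2\mu^{1-\beta}\to0$. For large $k$, induction therefore gives

$$s_t=\varepsilon^ts_0,\qquad y_t+\mu\le\gamma\mu(1+\tau)^t\le1/4,\qquad0\le t\le k.$$

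In particular $s_k\le3\mu/4$, and so

$$x_k+\Delta x_k\ge\frac{\mu/4}{\mu+y_k}\ge\frac{\mu^\beta}{8\gamma}.$$

The two possible SQP steps lead to $x=-1$ and $x=0$. Hence $\Delta z_k$ is at distance at least $\mu^\beta/(8\gamma)$ from their convex hull. For instance, $\tau=0.99$ gives $\beta\approx0.15$.

## 4. Warm-started iterations for linear programming

In linear programming, a regular working set has exactly $n$ elements, so every change of the active set involves an exchange edge. We treat the more general convex quadratic program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \tfrac12x^THx+d^Tx\qquad\text{subject to}\ \ Ax\ge b, \tag{22}$$

with $H$ positive semidefinite. The old problem has the same $H$ and $A$, and data $\tilde d$ and $\tilde b$. Since $\omega=0$, the size of the perturbation is unrestricted. The following fact is of a standard kind in parametric programming, cf. [1]. We prove it in the form that we need.

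**LEMMA 11** *For almost every $(\tilde d,\tilde b,d,b)$ such that both problems have optimal solutions, there is a regular path.*

*Proof* Let $\phi(\theta)=\theta(-\tilde d,\tilde b)+(1-\theta)(-d,b)$. The equation in (8) is $Jz=\phi(\theta)$. Consider the finitely many subspaces of $z$-space obtained by setting at least one member of each pair to zero, and their images under $J$. For almost all data, the segment $\phi([0,1])$ avoids every image of codimension at least two, and its endpoints lie in no proper image. It then meets each proper image at most once.

A feasible quadratic program that is bounded below has a solution [6]. With weak duality, this shows that the right-hand sides of solvable problems form the convex cone $\{Jz:s\ge0,\ y\ge0\}$. A solution for $\theta=0$ or $\theta=1$ is strictly complementary and has a nonsingular $M_W$. Hence the endpoints, and therefore the whole segment, lie in the interior of this cone.

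The map from right-hand sides to solutions $(x,y)$ is monotone. Indeed, for two solutions the relevant inner product is $(x-x')^TH(x-x')+y^Ts'+s^Ty'\ge0$. A monotone map is locally bounded in the interior of its domain [13]. Hence the solution set $\Gamma$ of (8) with $0\le\theta\le1$ is compact. Its sections for fixed $\theta$ are convex, and those for $\theta=0$ and $\theta=1$ are single points.

At a point of $\Gamma$, at most one pair vanishes. If none does, the equations $Jz=\phi(\theta)$, $P_Wz=0$ have full row rank in $(z,\theta)$, and $\Gamma$ is locally a segment. Suppose that pair $j$ vanishes. Then $J$ maps the corresponding subspace of dimension $n+m-1$ bijectively onto a hyperplane, which $\phi$ crosses transversally. With the other nonbasic variables held at zero, $(s_j,y_j)$ are therefore coordinates on the solutions of $Jz=\phi(\theta)$. So $\Gamma$ locally consists of two noncollinear segments, with $s_j=0$ and $y_j=0$ respectively, and the next vertex in either direction has a different vanishing pair.

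Thus $\Gamma$ is a compact one-dimensional manifold with two endpoints, and it contains a polygonal arc joining them. By convexity of the sections, the arc is straight between any two points with equal $\theta$. Hence $\theta$ is monotone on the arc and is not constant on two consecutive edges. It is not constant on the first or last edge. On an edge where it is not constant, $M_W$ is nonsingular, since $\phi$ meets a proper image at most once. For positive semidefinite $H$, this implies that $W$ is regular. ■

At the end of an exchange edge, $a_-$ is small, so the term $a_-\mu$ in (13) no longer gives a useful lower bound on $v$. The next lemma supplies the bound.

**LEMMA 12** *Assume (A1)–(A3). Let edge $l$ be an exchange edge, and put $i=j_{l+1}$. Suppose that the first stalled iterate of phase $l$ has been reached by the steps described in Lemmas 4 and 5. Then $v_i\ge\varepsilon\rho\mu/C$ from this iterate up to and including the first stalled iterate of phase $l+1$.*

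*Proof* Edge $l-1$ is ordinary. The step that produces the first stalled iterate of phase $l$ is either a step of Lemma 4, or a step from within $O(\rho)$ of $w^{l-1}$ to within $O(\rho)$ of $w^l$. In both cases $\alpha\ge\rho/C$. Since pair $i$ vanishes at $w^{l+1}$, we have $u_i\le C$. By (5) and (3),

$$\alpha\mu\le u_iv_i^++v_i\,\delta u_i\le Cv_i^+/\varepsilon.$$

This proves the bound at the first stalled iterate.

Lemma 5 applies to this stall, and Lemma 4 to the steps after it. By (5), each of these steps satisfies $v_i^+\ge(1-\alpha-\delta u_i/u_i)v_i$. Since $\theta^l=\theta^{l+1}$, the total decrease of $\theta$ up to the first stalled iterate of phase $l+1$ is $O(\rho)$. Hence the steplengths sum to $O(\rho)$.

During the stall, $u_i\ge1/(2\kappa)$. Moreover, (12) gives $\delta u_i\le C|\delta u|$, because $\delta v>0$ and $\xi^+_{u_i}<0$. By Lemma 5(a), the numbers $|\delta u|$ sum to at most $2\rho$. After the stall, $\delta u_i<0$ by Lemma 4. Altogether, $v_i$ loses at most a factor of two. ■

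**THEOREM 13** *Let $\tau\in[1/2,1)$, and assume (A1)–(A3) for (22), with $V\ge1$ exchange edges. Then the method is well defined and passes through phases $1,\dots,K+1$ in order. Parts (b) and (d) of Theorem 8 hold, and*

$$K(N-1/\beta)-D\ \le\ k^*\ \le\ (K+V)N+D.$$

*Proof* We apply Lemmas 4, 5 and 6 as in the proof of Theorem 8. At the end of each exchange edge, Lemma 12 supplies the additional hypothesis of Lemma 5. The proofs of (b), (d) and (21) are then unchanged. The quotient in (21) now equals $N-1/\beta$, which gives the lower bound.

If edge $l$ is ordinary, Lemma 5(d) gives $T\le N+\log_2D$ for the stall in phase $l$. If it is an exchange edge, Lemmas 3 and 12 give $a_+\ge\varepsilon\rho\mu/C$, and so $T\le2N+\log_2D$. Summation over the phases gives the upper bound. ■

For $H=0$, ordinary edges and exchange edges alternate. Then $K=2V$, and $V$ is the number of pivots made by the parametric self-dual simplex method [3] between the two problems.

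**COROLLARY 14** *Let $H=0$, and fix data for which there is a regular path with $V$ pivots. Start on the old trajectory with $\tilde\mu=\mu$, and let $\mu\to0$.*

*(a) If $\tau\in[1/2,1)$ is fixed, then $2VN-O(1)\le k^*\le3VN+O(1)$.*

*(b) If $1-\tau=2^{-\sqrt L/2}$, where $L=\log_2(1/\mu)$, then the iterates are within $\mu$ of $\hat z$ after at most $(6V+2)\sqrt L+O(\log L)$ iterations.*

*Proof* In (a), clearly $\eta\to0$. In (b), $N=2\sqrt L$, and for $L\ge4$ we have $\tau\ge1/2$ and $\eta\le(4\sqrt2/9)^{\sqrt L}\to0$. Thus (A2) holds for small $\mu$, and (A3) holds as in Corollary 10. Apply Theorem 13, or Theorem 8 if $V=0$. ■

## 5. Summary

The relation between a warm-started interior method and SQP, established for the first step in [5], extends to the whole iteration when the parametric path has no ties, its working sets are regular, and the nonlinearity is weak. The error is of order $\mu^\beta$, and this exponent is sharp. Each change of the active set causes a stall of $\log\mu/\log(1-\tau)+O(1)$ iterations. For fixed data, a suitable $\tau$ makes the total cost of the active-set changes bounded as $\mu\to0$. For generic linear programs, where singular working sets occur, a suitable $\tau$ makes this cost $O(\sqrt{\log(1/\mu)})$.

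The results concern a fixed barrier parameter and a common primal-dual steplength, and the exponents $q_0$, $q_1$ and $q_2$ have not been optimized. Paths with ties are not covered, nor is the rule $\tau=1-\mu$, which corresponds to $N=1$. Some condition on ties is needed for the iteration count: two uncoupled copies of the example in Section 3.1 change two constraints in the same number of iterations as one copy changes one.

## References

[1] M. J. Best. An algorithm for the solution of the parametric quadratic programming problem. In *Applied Mathematics and Parallel Computing*, pages 57–76. Physica-Verlag, Heidelberg, 1996.

[2] Y. Chen, P. Goulart, and C. Jones. A warmstarting technique for general conic optimization in interior point methods. arXiv:2512.00693, 2025.

[3] G. B. Dantzig. *Linear Programming and Extensions*. Princeton University Press, Princeton, 1963.

[4] H. J. Ferreau, H. G. Bock, and M. Diehl. An online active set strategy to overcome the limitations of explicit MPC. *Internat. J. Robust Nonlinear Control*, 18:816–830, 2008.

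[5] A. Forsgren. On warm starts for interior methods. In *System Modeling and Optimization*, IFIP volume 199, pages 51–66. Springer, Boston, 2006.

[6] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

[7] J. Gondzio and A. Grothey. Reoptimization with the primal-dual interior point method. *SIAM J. Optim.*, 13:842–864, 2003.

[8] J. Gondzio and A. Grothey. A new unblocking technique to warmstart interior point methods based on sensitivity analysis. *SIAM J. Optim.*, 19:1184–1210, 2008.

[9] K. Harish. Warm-start interior-point methods for online second-order cone programming. arXiv:2607.24778, 2026.

[10] N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. *Math. Oper. Res.*, 14:97–146, 1989.

[11] S. Mizuno, M. J. Todd, and Y. Ye. A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming. *Math. Oper. Res.*, 20:135–162, 1995.

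[12] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62, 1980.

[13] R. T. Rockafellar. Local boundedness of nonlinear, monotone operators. *Michigan Math. J.*, 16:397–407, 1969.

[14] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math. Program.*, 106:25–57, 2006.

[15] E. A. Yildirim and M. J. Todd. Sensitivity analysis in linear programming and semidefinite programming using interior-point methods. *Math. Program.*, 90:229–261, 2001.

[16] E. A. Yildirim and S. J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM J. Optim.*, 12:782–810, 2002.
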